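# Probed Directions Sketching: Approximate Matrix Multiply Governed by the Spectrum of the Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce *probed directions*, a one-pass randomized algorithm for approximate matrix multiplication (AMM) whose error depends only on singular values of products. Let $\tau_k$ be the root mean square of the $(k+1)$-th singular value of $XY^\top$ after consecutive blocks of samples receive random signs. On every stream, the algorithm stores $k\cdot\mathrm{polylog}$ vectors and approximates $XY^\top$ in spectral norm within $\mathrm{polylog}\cdot\tau_k$. No Frobenius norm, stable rank, spectral gap or positivity is involved. Up to logarithms this contains the known bounds for co-occurring directions. On noisy two-view data it improves by polynomial factors on those bounds, on linear sketches of the product, and on bounds given by the spectral tails of $X$ and $Y$. We also prove that replacing $\tau_k$ by $\sigma_{k+1}(XY^\top)$ requires nearly quadratic memory.

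## 1 Introduction

Two views of the same $n$ samples give matrices $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$. Partial least squares and spectral co-clustering look for a few large singular values of $XY^\top$. Each view is usually dominated by variation that the other does not share, so the product can be close to low rank when neither factor is. In streaming AMM the pairs of columns $(X_t,Y_t)$ are seen once. The goal is to output matrices $B_X,B_Y$ with $\ell$ columns such that $\|XY^\top-B_XB_Y^\top\|$ is small.

Existing sketches make limited use of this structure. Subspace embeddings reach error $\varepsilon\|X\|\|Y\|$ with $\ell$ proportional to the stable ranks of the factors divided by $\varepsilon^2$ [CNW16]. The co-occurring directions algorithm of Mroueh, Marcheret and Goel [MMG17] has error
$$O(\|X\|_F\|Y\|_F/\ell),\tag{1}$$
a bound later refined in [LCXY21]. Both methods pay for the mass of the factors, including the part that cancels in the product. Linear sketches of the product [CW09, HMT11, TYUC17] do benefit from cancellation. Their bounds, however, contain the term
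$$\|XY^\top-[XY^\top]_\ell\|_F/\sqrt\ell,\tag{2}$$
which adds up all the small singular values.

The conclusion of [MMG17] asks for an explicit link between the sketch length and the low rank structure of the product. For $X=Y$, Price and Xun [PX24] showed that a purely spectral assumption suffices to find the top eigenvector in one pass. Their argument uses the positivity of the updates $X_tX_t^\top$. For a product that positivity is absent: any rank one update can occur, including one that undoes an earlier update.

In this paper we give such a link for arbitrary streams. With $k\cdot\mathrm{polylog}$ stored vectors we obtain, up to an arbitrarily small additive term,
$$\|XY^\top-B_XB_Y^\top\|\le\mathrm{polylog}\cdot\big(\mathbb E\,\sigma_{k+1}(XDY^\top)^2\big)^{1/2},\tag{3}$$
where the diagonal matrix $D$ gives random signs to blocks of consecutive samples. The signs appear only in the guarantee. A lower bound shows that they cannot be dropped. Our main tool is a Krylov iteration of logarithmic depth, all of whose steps are carried out during the same pass.

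Section 2 reviews co-occurring directions, presents our algorithm, and states and discusses the results. Section 3 contains the proofs. Section 4 compares with earlier work, and Section 5 works out two examples.

**Notation.** Singular values $\sigma_j(\cdot)$ are in decreasing order, $\|\cdot\|$ is the spectral norm, and $[M]_k$ is a best rank $k$ approximation of $M$. Projections are orthogonal. The letters $c,C$ denote absolute constants, and $\tilde O$ hides logarithms. We put $d=m_x+m_y$. After padding with zero pairs, $n=2^{h-1}$. The family $\mathcal D$ of dyadic intervals of $[n]=\{1,\dots,n\}$ is a binary tree with $h$ levels. For a sequence of matrices $A=(A_t)_{t\le n}$ we write $A_I=\sum_{t\in I}A_t$. If the $A_t$ are symmetric, their *square function* is
$$s(A)=\Big\|\sum_{I\in\mathcal D}A_I^2\Big\|^{1/2}.$$
This is the norm of the matrix obtained by stacking the $A_I$. In particular it satisfies the triangle inequality, and $s(A)\ge\|A_I\|$ for every $I\in\mathcal D$.

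## 2 Sketching from Factors to Products

### 2.1 Bounds from the Factors: *Co-occurring Directions*

Co-occurring directions keeps $\ell$ pairs of columns. When they are all in use, it subtracts the median singular value from the spectrum of $B_XB_Y^\top$.

**Theorem 1** ([MMG17]). *Co-occurring directions satisfies $\|XY^\top-B_XB_Y^\top\|\le2\|X\|_F\|Y\|_F/\ell$.*

The proof adds up the norms of the discarded pieces and charges them to the nuclear norm that has entered the sketch. It therefore treats the pieces as if they were aligned. To do better, an algorithm has to find out whether what it discards is building up in some direction.

### 2.2 Bounds from the Product: *Probed Directions*

**Definition 1** (Signed spectral tail). Choose a block length uniformly from $\{1,2,4,\dots,n\}$ and cut $[n]$ into consecutive blocks of that length. Give each block an independent uniform sign, and let $D$ be the diagonal matrix of the resulting $n$ signs. Define
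$$\tau_k=\big(\mathbb E\,\sigma_{k+1}(XDY^\top)^2\big)^{1/2}.$$

We assume that the stream is fixed in advance, that $n$ is known, and that the data are scaled so that $\|X_t\|\|Y_t\|\le1$. As in [MMG17], arithmetic is exact and space is counted in real numbers. Given $k\ge1$ and $\varepsilon,\delta\in(0,1)$, set
$$N=\frac{8nd}{\varepsilon\delta},\qquad\Lambda=\log_2N,\qquad q=\lceil16\Lambda\rceil,\qquad b=\lceil C_0k\Lambda^{13}\rceil,$$
where $C_0$ is a sufficiently large constant. One *run* of the algorithm has a target error $\Delta$ and a step size $\eta=3q/\Delta$. It works with the symmetric updates
$$A_t=\begin{pmatrix}0&X_tY_t^\top\\Y_tX_t^\top&0\end{pmatrix},\qquad\|A_t\|\le1.$$

**The sketch.** We keep a matrix $Q$ with orthonormal columns and a matrix $F$ of the same shape. Write $P=I-QQ^\top$. To *absorb* a vector $v$ is to append $Pv/\|Pv\|$ to $Q$ and a zero column to $F$; nothing is done if $Pv=0$. Let $P_t$ be the value of $P$ when $A_t$ is recorded. The sketch stores $A_t-P_tA_tP_t$ exactly and discards the *residual* $R_t=P_tA_tP_t$.

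**The probes.** Let $\mathcal H$ be the space of tuples $(w,(z_I)_{I\in\mathcal D})$ with all blocks in $\mathbb R^d$. Define a symmetric operator on $\mathcal H$ by
$$G_t\big(w,(z_I)_I\big)=\Big(R_t\sum_{I\ni t}z_I,\ \big(\mathbf 1_{t\in I}R_tw\big)_I\Big).\tag{4}$$
Its norm is $\sqrt h\|R_t\|$. A *probe* with seed $g\in\mathbb R^d$ is a vector $\psi=(\psi_0,\dots,\psi_q)\in\mathcal H^{q+1}$. The layer $\psi_0=(g,0)$ is constant. The other layers start at zero and are updated in the order $j=1,\dots,q$ by
$$\psi_j(t)=\psi_j(t-1)+\eta\,G_t\,\frac{\psi_{j-1}(t-1)+\psi_{j-1}(t)}2.\tag{5}$$

At any moment during step $t$, the *live part* $\Pi\psi$ of a probe is obtained by zeroing the blocks $z_I$ with $\max I<t$ and applying the current $P$ to all other blocks. The projections $\Pi$ decrease as the run proceeds. By (4), every later increment of a probe lies in the range of $\Pi$ and depends only on the live part. We therefore store live parts only. Blocks of intervals that have not begun are zero, so a live part has at most $(q+1)(h+1)$ nonzero blocks.

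> **Algorithm 1: Probed Directions (one run, with target $\Delta$)**
>
> Start with $Q,F$ empty. Create $b$ probes with independent seeds uniform in $[-1,1]^d$. Put the first probe on duty. For $t=1,\dots,n$:
>
> 1. **Screen.** If $\eta\sqrt h\,\|PA_tP\|>1$, absorb $(X_t;0)$ and $(0;Y_t)$. Fail if this is the $b$-th screening.
> 2. **Record.** Set $R_t=PA_tP$ and $F\leftarrow F+\frac12(I+P)A_tQ$.
> 3. **Probe.** Update all probes by (5).
> 4. **Fire.** While the live part of the probe on duty has norm above $N^5$, absorb all its blocks and put the next probe on duty. Fail if none is left.
>
> Split $Q=(Q_x;Q_y)$ and $F=(F_x;F_y)$ by rows. Return $B_X=[Q_x,F_x]$ and $B_Y=[F_y,Q_y]$.

The full algorithm makes one run in parallel for each $\Delta=\varepsilon2^i<n$, $i\ge0$. It returns the smallest $\Delta$ whose run did not fail, together with the sketch of that run. If every run fails, it returns zero matrices and $\Delta=n$.

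#### 2.2.1 Main Results

**Theorem 2** (AMM). *For every stream, with probability at least $1-\delta$, probed directions returns $B_X,B_Y$ and $\Delta$ such that*
$$\|XY^\top-B_XB_Y^\top\|\ \le\ \Delta\ \le\ C\Lambda^{9/2}\,\tau_k+\varepsilon.$$
*The sketch has at most $\ell=O(k\Lambda^{15})$ columns. The algorithm makes one pass, uses $O(d\ell\Lambda)$ space, and takes $O(d\ell\Lambda(n+\ell))$ time.*

**Theorem 3** (Low Rank Product Approximation). *On the same event, for every $j\ge1$,*
$$\|XY^\top-[B_XB_Y^\top]_j\|\le\sigma_{j+1}(XY^\top)+2C\Lambda^{9/2}\tau_k+2\varepsilon.$$

**Theorem 4** (Lower Bound). *Let $m\ge2$ and $(\ln m)/m\le p\le1$. There is a distribution on streams of $2m$ pairs of vectors in the unit ball of $\mathbb R^m$ with the following properties.*

1. *With probability at least $0.99$, we have $\sigma_2(XY^\top)\le C\sqrt p$, and $\tau_k\le C$ for all $k$.*
2. *Any one-pass algorithm that outputs a matrix $B$ with $\|XY^\top-B\|\le1/4$ with probability at least $2/3$ uses at least $cpm^2$ bits.*

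#### 2.2.2 Discussion of Main Results

The quantity $\tau_k$ retains all cancellation inside a block. Between blocks it retains the cancellation that survives random signs. The next proposition relates it to more familiar quantities. Here $X_S$ denotes the columns of $X$ indexed by $S$.

**Proposition 1.**

- **(a)** $\tau_k\le\|X\|_F\|Y\|_F/(k+1)$.
- **(b)** $\tau_{2k}\le\sigma_{k+1}(XW)\,\sigma_{k+1}(YW^{-1})$ *for every invertible diagonal $W$.*
- **(c)** $\tau_{2k}\le2\max_{S\subseteq[n]}\sigma_{k+1}(X_SY_S^\top)$.
- **(d)** *Suppose the pairs are independent, with means $C_t=\mathbb EX_tY_t^\top$, and let $\nu^2=\mathbb E\|XY^\top-\mathbb EXY^\top\|^2$. Then*
$$(\mathbb E\tau_k^2)^{1/2}\le\max_{\text{signs}}\sigma_{k+1}\Big(\sum_t\pm C_t\Big)+2\nu.$$

**Earlier bounds.** By (a), Theorem 2 contains (1) up to logarithms. It also contains, in the same sense, the bound of [LCXY21], whose numerator is $\|X\|_F\|Y\|_F-\sum_{i\le k}\sigma_i(XY^\top)$. Indeed, the subtracted sum is at most $\|[X]_k\|_F\|[Y]_k\|_F$. By Cauchy–Schwarz the numerator is therefore at least
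$$\|X-[X]_k\|_F\,\|Y-[Y]_k\|_F\ \ge\ j\,\sigma_{k+j}(X)\sigma_{k+j}(Y)$$
for every $j\ge1$, and (b) applies.

**The structure of the product.** By (c), a sketch of length $\tilde O(k)$ suffices whenever the product over every subsample is close to rank $k$. Part (d) goes further. For identically distributed pairs its first term is $n\sigma_{k+1}(C_1)$. If the cross-covariance has rank at most $k$, the sketching error is thus within logarithms of $\nu$, the sampling error of the exact product. The covariances of the two views can be arbitrary. Section 5 shows that this can be polynomially smaller than $\sigma_{k+1}(X)\sigma_{k+1}(Y)$.

**The signs are necessary.** Taking $p$ of order $\alpha^{-2}$ in Theorem 4 shows that error $\alpha\,\sigma_2(XY^\top)$ requires $\Omega(m^2/\alpha^2)$ bits, for $1\le\alpha\le c\sqrt{m/\ln m}$. The theorem also excludes every intermediate guarantee $\mathrm{polylog}\cdot\sigma_{k+1}(XY^\top)^\theta\tau_k^{1-\theta}$ with fixed $\theta\in(0,1]$ and $m^{2-\Omega(1)}$ bits.

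The discussion in [MMG17] suggests that $\ell=8(k+1)/\varepsilon$ already gives a relative spectral error. This does not follow from the theorem proved there, whose required length is always *at least* $8(k+1)/\varepsilon$. Theorems 2 and 4 show how much of that goal is attainable when the approximation itself must be produced in one pass.

Theorem 4 is a worst-case statement. On a stream in which long stretches cancel exactly, (2) can be smaller than $\tau_k$.

#### 2.2.3 Running Time Analysis and Parallelization

**Running Time.** A run absorbs at most $2b+b(q+1)(h+1)=O(k\Lambda^{15})$ vectors, and its probes occupy the same order of space. Since $R_t$ has rank at most two, a step costs $O(d\ell)$. Absorbing a vector and removing its direction from all probes also costs $O(d\ell)$. There are $O(\Lambda)$ runs. We have not optimized the powers of $\Lambda$, and the result is an asymptotic one.

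**Parallelization.** The runs are independent of each other. Unlike co-occurring directions, however, the sketch cannot be merged across pieces of the stream, and this is inherent. For $X=Y$, Theorem 2 finds the top eigenvector at a polylogarithmic ratio $\rho$ between the top two eigenvalues. Mergeable summaries need $\Omega(m_x^2/\rho^2)$ bits for that task [PX24].

## 3 Proofs

We first show that a run that does not fail is accurate (Section 3.1). We then show that a run with $\Delta\ge C\Lambda^{9/2}\tau_k$ does not fail (Sections 3.2–3.4).

Fix a run. For the analysis only, a run that fails is continued with $P=0$. The projections $P_t$ are then defined and decreasing for all $t\le n$. A screening makes $R_t=0$, so $\eta\|G_t\|\le1$ always holds. Given the residuals of the run, (5) is linear in the seed. We write $\psi(t)=E_tg$ for the whole probe, including its part that is no longer live. Let $\Pi_t$ be the live projection at the end of step $t$.

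### 3.1 Quiet probes certify a small residual

**Lemma 1.** *With probability at least $1-\delta$, every run satisfies $\|E_n\|\le N^8$.*

*Proof.* Let $v$ be a unit vector and $g$ be uniform in $[-1,1]^d$. Some coordinate of $v$ has modulus at least $d^{-1/2}$. Conditioning on the other coordinates of $g$ gives $\Pr(|\langle g,v\rangle|<N^{-2})\le\sqrt d\,N^{-2}$. Taking for $v$ a top right singular vector, any fixed matrix $M$ satisfies
$$\Pr\big(\|Mg\|<N^{-2}\|M\|\big)\le\sqrt d\,N^{-2}.\tag{6}$$

For an index $a$, consider the modified run in which probe $a$ never fires. Its matrices $\Pi_tE_t$ depend only on the seeds $g_1,\dots,g_{a-1}$, so (6) applies to them with $g=g_a$. If probe $a$ is on duty at the end of step $t$ of the real run, the two runs agree up to that moment.

Every firing lowers the rank of $P$, so only $a\le d+1$ matters. There are at most $n/\varepsilon$ runs. A union bound over runs, indices and times costs at most $(n/\varepsilon)(d+1)n\sqrt d\,N^{-2}\le\delta$. Outside this event, step 4 ensures
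$$\|\Pi_tE_t\|\le N^2\cdot N^5=N^7\quad\text{for all }t.$$
After a failure this holds trivially, and $\|E_0\|=1$.

Let $u=\psi(t)-\psi(t-1)$ for an arbitrary seed. By (5), $u_0=0$ and $u_j=\eta G_t(\psi_{j-1}(t-1)+u_{j-1}/2)$. Hence $\|u\|\le\|\Pi_{t-1}\psi(t-1)\|+\|u\|/2$, where $\Pi_0=I$. This gives $\|E_t-E_{t-1}\|\le2N^7$, and so $\|E_n\|\le1+2nN^7\le N^8$. ∎

From now on we work on the event of Lemma 1. The rest of the argument is deterministic. The next lemma turns the crude bound $N^8$ into a bound of order $\log N$, using only that the updates are symmetric.

**Lemma 2.** $s(R)\le\Delta$.

*Proof.* Take a unit seed $v$ and let $\Psi_t(z)=\sum_{j=0}^qz^j\psi_j(t)$. Extend the inner product of $\mathcal H$ bilinearly to complex vectors. Put $\Sigma=\Psi_t+\Psi_{t-1}$. Equation (5) says that
$$\Psi_t(z)-\Psi_{t-1}(z)\equiv\tfrac12z\eta\,G_t\Sigma(z)\pmod{z^{q+1}}.$$
Since $G_t$ is symmetric, modulo $z^{q+1}$ we get
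$$\langle\Psi_t(-z),\Psi_t(z)\rangle-\langle\Psi_{t-1}(-z),\Psi_{t-1}(z)\rangle\equiv\frac{z\eta}4\Big(\langle\Sigma(-z),G_t\Sigma(z)\rangle-\langle G_t\Sigma(-z),\Sigma(z)\rangle\Big)=0.$$
Thus $\langle\Psi_n(-z),\Psi_n(z)\rangle\equiv1\pmod{z^{q+1}}$. By Cauchy–Schwarz, each coefficient of this polynomial has modulus at most $\|E_nv\|^2\le N^{16}$. For real $y$, the vector $\Psi_n(-iy)$ is the conjugate of $\Psi_n(iy)$. Therefore
$$\|\Psi_n(iy)\|^2\le1+N^{16}\sum_{r>q}2^{-r}\le2\qquad(|y|\le1/2).$$

Bernstein's inequality states that a real polynomial $f$ of degree at most $q$ satisfies $|f'(0)|\le2q\max_{|y|\le1/2}|f(y)|$. Apply it to $f(y)=\operatorname{Im}\langle u,\Psi_n(iy)\rangle$ for real unit vectors $u$. This gives $\|\psi_1(n)\|\le2\sqrt2\,q\le3q$.

By (4) and (5), $\psi_1(n)=\eta\,(0,(R_Iv)_I)$. Hence $\sum_I\|R_Iv\|^2\le(3q/\eta)^2=\Delta^2$ for every unit $v$. ∎

### 3.2 Lifting a stream to a matrix

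The *lift* of a sequence of matrices $A=(A_t)$ is the block matrix
$$\widehat A=(A_{I\cap J})_{I,J\in\mathcal D},\qquad A_\emptyset=0.$$
Products of sequences are taken termwise. A *tree expansion* of a sequence $(M_t)$ is a family $(M^J)_{J\in\mathcal D}$ with $M_t=\sum_{J\ni t}M^J$. We write $[M]$ for the block row formed by the $M^J$.

**Lemma 3.**

- **(i)** *If the $A_t$ are symmetric, then $\|\widehat A\|\le2\sqrt h\,s(A)$.*
- **(ii)** $\|\widehat{MA}\|\le\sqrt{2h}\,\|[M]\|\,\|\widehat A\|$ *and* $\|\widehat{MA}\|_F\le\sqrt{2h}\,\|[M]\|\,\|\widehat A\|_F$.
- **(iii)** $\|\widehat{MA}\|_F\le\sqrt{2h}\,\|[M]\|_F\,\|\widehat A\|$.

*By transposition, (ii) and (iii) also hold for $AM^\top$.*

*Proof.* Two dyadic intervals are nested or disjoint, and each lies in at most $h$ members of $\mathcal D$. Thus each member of $\mathcal D$ equals $I\cap J$ for at most $2h$ pairs $(I,J)$.

(i) For a block vector $\xi$ we have $\|\sum_{J\subseteq I}A_J\xi_J\|^2\le s(A)^2\sum_{J\subseteq I}\|\xi_J\|^2$. Summing over $I$ shows that the part of $\widehat A$ with $J\subseteq I$ has norm at most $\sqrt h\,s(A)$. The same holds for the part with $J\subsetneq I$, and its transpose is the rest of $\widehat A$.

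(ii) We have $(MA)_{I\cap K}=\sum_JM^JA_{I\cap J\cap K}$. If $\zeta=\widehat A\xi$ and $\zeta_\emptyset=0$, this gives $(\widehat{MA}\,\xi)_I=\sum_JM^J\zeta_{I\cap J}$. Hence $\|\widehat{MA}\,\xi\|^2\le2h\|[M]\|^2\|\widehat A\xi\|^2$ for every $\xi$, which implies both bounds.

(iii) The block row $((MA)_I)_I$ equals $[M]\widehat A$. Each of its blocks occurs at most $2h$ times in $\widehat{MA}$. ∎

Every sequence has a *standard* tree expansion. Set $M^{[n]}=M_1$. For an interval $J$ with parent $J'$, set $M^J=M_{\min J}-M_{\min J'}$. The sum over $J\ni t$ telescopes to $M_t$. Within one level, these coefficients are increments of $M$ over non-overlapping periods of time.

### 3.3 The lifted residual is close to low rank

In this section and the next we assume
$$\Delta\ge1152\,q\,h^{7/2}\tau_k,\qquad\text{and put}\qquad\sigma=\frac{\Delta}{576\,qh^3}=\frac1{192\,h^3\eta}.\tag{7}$$
Then $\sigma^2\ge4h\tau_k^2$. Since $\varepsilon\le\Delta<n$, we also have $\sigma<n$ and $\log(n/\sigma)=O(\Lambda)$.

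**Lemma 4.** *There is a projection $\Omega$ whose kernel has dimension $\kappa=O(k\Lambda^3)$ and which satisfies $s(\Omega A\Omega)\le\sigma$.*

*Proof.* For symmetric $d\times d$ matrices $H_i$ and independent uniform signs $\epsilon_i$, integrating the tail bound for matrix Rademacher series [Tro12] gives
$$\mathbb E\Big\|\sum_i\epsilon_iH_i\Big\|^2\le2\ln(2ed)\,\Big\|\sum_iH_i^2\Big\|.\tag{8}$$

Start with $\Omega=I$. Let $S=\sum_I(\Omega A_I\Omega)^2$, and suppose that $\|S\|>\sigma^2$. Let $\Omega'\preceq\Omega$ project onto the eigenvectors of $S$ with eigenvalue above $\|S\|/2$, and let $\rho$ be its rank.

With $D$ as in Definition 1, put $H=\Omega(\sum_tD_{tt}A_t)\Omega$. Then $\mathbb EH^2=S/h$. Applying (8) for each block length gives $\mathbb E\|H\|^2\le2\ln(2ed)\|S\|$. The nonzero singular values of $\sum_tD_{tt}A_t$ are those of $XDY^\top$, each taken twice. Hence $\mathbb E\sigma_{2k+1}(H)^2\le\tau_k^2\le\|S\|/(4h)$. It follows that
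$$\frac{\rho\|S\|}{2h}\le\mathbb E\|H\Omega'\|_F^2\le2k\,\mathbb E\|H\|^2+\rho\,\mathbb E\sigma_{2k+1}(H)^2\le4k\ln(2ed)\|S\|+\frac{\rho\|S\|}{4h}.$$
So $\rho\le16kh\ln(2ed)$.

Replace $\Omega$ by $\Omega''=\Omega-\Omega'$. Since $(\Omega''A_I\Omega'')^2\preceq\Omega''(\Omega A_I\Omega)^2\Omega''$, this at least halves $\|S\|$. Initially $\|S\|\le\sum_I|I|^2\le2n^2$, so $O(\Lambda)$ rounds suffice. ∎

The algorithm does not know $\ker\Omega$. We measure its progress toward that subspace by a determinant, after a small tilt that keeps the determinant positive.

Add $\kappa$ coordinates to $\mathbb R^d$. Extend $A_t$ and $R_t$ by zero, and extend every projection $P$ of the run by the identity. Let $U_0$ be an orthonormal basis of $\ker\Omega$, and set
$$\lambda=\frac{\sigma}{3n},\qquad U=\begin{pmatrix}\sqrt{1-\lambda^2}\,U_0\\\lambda I_\kappa\end{pmatrix},\qquad Z_t=(I-UU^\top)A_t(I-UU^\top).$$
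The projections onto the columns of $U$ and of $(U_0;0)$ differ by at most $\lambda$ in norm. Thus $\|Z_I-\Omega A_I\Omega\|\le2\lambda|I|$, and
$$s(Z)\le\sigma+2\sqrt2\,\lambda n\le2\sigma.\tag{9}$$

For a projection $P$ of the run, define $\phi(P)=-\ln\det(U^\top PU)$. Since $\lambda^2I\preceq U^\top PU\preceq I$,
$$0\le\phi(P)\le\Phi:=2\kappa\ln(1/\lambda)=O(k\Lambda^4).$$
Let $V$ be the projection onto the range of $PU$, which has rank $\kappa$, and let $W=P-V$. Then $W$ projects onto the vectors in the range of $P$ that are orthogonal to $U$. Hence $W$ decreases with $P$, and $WA_tW=WZ_tW$.

**Lemma 5.** *If $P'\preceq P$ are projections of the run, with associated projections $V'$ and $V$, then*
$$\tfrac12\|V-V'\|_F^2\le\|(I-P')V\|_F^2\le\phi(P')-\phi(P).$$

*Proof.* Let $O$ be an orthonormal basis of the range of $V$, so that $PU=OT_0$ with $T_0$ invertible. Then $P'U=P'OT_0$, and
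$$\phi(P')-\phi(P)=-\ln\det(O^\top P'O)\ge\operatorname{Tr}(I-O^\top P'O)=\|(I-P')O\|_F^2.$$
Since $V$ and $V'$ have equal rank, $\frac12\|V-V'\|_F^2=\|(I-V')O\|_F^2$. This is at most $\|O-P'O\|_F^2$, because the columns of $P'O$ lie in the range of $V'$. ∎

**Lemma 6.** *We can write $\eta\widehat G=K+K'$ with $\|K\|\le1/4$ and $\operatorname{rank}K'\le r=O(k\Lambda^{12})$.*

*Proof.* Let $V_t,W_t$ be associated with $P_t$. Since $R_t=P_tR_tP_t$ and $P_t=V_t+W_t$,
$$R=WZW+L,\qquad L=VR+WRV.$$
Use the standard tree expansions of $W$ and $V$. Within one level, the coefficients of $W$ are, up to sign, projections onto mutually orthogonal subspaces. So $\|[W]\|\le\sqrt h$. Summing Lemma 5 over each level gives
$$\|[V]\|_F^2\le\kappa+2h\Phi=O(k\Lambda^5).$$
Lemma 3 and (9) give
$$\|\widehat{WZW}\|\le(\sqrt2\,h)^2\cdot2\sqrt h\cdot2\sigma=8h^{5/2}\sigma.$$
Lemmas 2 and 3 give
$$\|\widehat L\|_F\le(1+\sqrt2\,h)\cdot\sqrt{2h}\,\|[V]\|_F\cdot2\sqrt h\,\Delta\le7h^2\Delta\,\|[V]\|_F.$$

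Let $e_0$ and $e_I$ be the inclusions of the blocks into $\mathcal H$, and put $M_t=\sum_{I\ni t}e_I$. This is a tree expansion with $\|[M]\|=1$, and (4) reads
$$G_t=M_tR_te_0^\top+e_0R_tM_t^\top.$$
The right side is linear in $R$. By Lemma 3(ii), passing from $R$ to $G$ multiplies either norm of the lift by at most $2\sqrt{2h}\le3\sqrt h$. Thus $\eta\widehat G$ is a sum of two matrices. The first has spectral norm at most $24\eta h^3\sigma=1/8$. The second has Frobenius norm at most $63qh^{5/2}\|[V]\|_F$.

The second matrix has $O(q^2h^5\|[V]\|_F^2)=O(k\Lambda^{12})$ singular values above $1/8$. Hence $\sigma_{r+1}(\eta\widehat G)\le1/4$ for some $r=O(k\Lambda^{12})$. The added coordinates only pad $\widehat G$ with zeros, so the same holds without them. ∎

### 3.4 Counting screenings and firings

**Lemma 7.** *Under (7), the run makes at most $4\Phi$ screenings.*

*Proof.* Let $P$ and $P'$ be the projections just before and after a screening at time $t$. Let $u$ be a unit eigenvector of $PA_tP$ whose eigenvalue $\mu$ has largest modulus. Then $|\mu|>1/(\eta\sqrt h)\ge192\sigma$. Also $Pu=u$, and $P'u=0$ because the range of $PA_tP$ has been absorbed.

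Put $\theta=\|Vu\|$. Since $Wu=u-Vu$,
$$2\sigma\ge|u^\top WA_tWu|=\big|\mu-2\mu\theta^2+(Vu)^\top PA_tP(Vu)\big|\ge|\mu|(1-3\theta^2),$$
where the first inequality uses $WA_tW=WZ_tW$ and (9). So $\theta^2\ge1/4$. By Lemma 5, $\phi(P')-\phi(P)\ge\|(I-P')V\|_F^2\ge\theta^2\ge1/4$. The potential never decreases and stays in $[0,\Phi]$. ∎

**Lemma 8.** *Under (7), at most $2qr$ probes fire.*

*Proof.* We first show that a probe performs a Krylov iteration for the lift. Let $\xi^{(j)}$ be the block vector of increments
$$\xi^{(j)}_I=\psi_j(\max I)-\psi_j(\min I-1),\qquad I\in\mathcal D.$$
Define an operator $T$ on such block vectors as a sum of two maps. The first puts in position $J$ the block of the left sibling of $J$ if $J$ is a right child, and zero otherwise. The second keeps half of each block with $|J|=1$ and zeroes the other blocks. Then $\|T\|\le3/2$.

The interval $[1,t-1]$ is the disjoint union of the left siblings of the right children that contain $t$. Hence, for $j\ge1$,
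$$\tfrac12\big(\psi_j(t-1)+\psi_j(t)\big)=\sum_{J\ni t}(T\xi^{(j)})_J.$$
For $j=0$ the left side equals $\sum_{J\ni t}\gamma_J$, where $\gamma_{[n]}=(g,0)$ and the other blocks of $\gamma$ vanish. Summing (5) over $t\in I$ now gives
$$\xi^{(1)}=\eta\widehat G\gamma,\qquad\xi^{(j+1)}=\eta\widehat G\,T\xi^{(j)}.$$

The conditions $K'(TK)^i\gamma=0$ for $0\le i<q$ define a subspace of seeds of codimension at most $qr$. On this subspace $\xi^{(j)}=K(TK)^{j-1}\gamma$ for $1\le j\le q$, by induction. Since $\psi_j(n)=\xi^{(j)}_{[n]}$, we get $\|\psi_j(n)\|\le\frac14(3/8)^{j-1}\|g\|$, and so $\|E_ng\|\le2\|g\|$. Therefore
$$\sigma_{qr+1}(E_n)\le2.\tag{10}$$

Suppose that probes $1,\dots,f$ fire. Let $\Pi$ and $\Pi'$ be the live projections just before and after probe $a$ fires. At that moment $\Pi'$ annihilates this probe, so its component in the range of $\Pi-\Pi'$ has norm above $N^5$. This component never changes again. Each earlier probe has had zero live part since it fired, and has been constant since then. Thus
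$$\|(\Pi-\Pi')E_ng_a\|>N^5,\qquad(\Pi-\Pi')E_ng_{a'}=0\quad(a'<a).$$

So each $E_ng_a$ is at distance more than $N^5$ from the span of its predecessors. The parallelepiped spanned by $E_ng_1,\dots,E_ng_f$ therefore has volume at least $N^{5f}$. By Lemma 1 and (10), the same volume is at most
$$\prod_{i\le f}\sigma_i(E_n)\prod_{a\le f}\|g_a\|\le N^{8qr}(2\sqrt d)^f\le N^{8qr+f}.$$
Hence $f\le2qr$. ∎

### 3.5 Proofs of the main results

**Proof of Theorem 2.** Since $QQ^\top=I-P$, step 2 adds
$$\tfrac12(I-P)A_t(I+P)+\tfrac12(I+P)A_t(I-P)=A_t-R_t$$
to $QF^\top+FQ^\top$. Absorbing a vector leaves that matrix unchanged. Its upper right block is $B_XB_Y^\top$. By Lemma 2, every run that does not fail therefore satisfies
$$\|XY^\top-B_XB_Y^\top\|\le\|R_{[n]}\|\le s(R)\le\Delta.$$
The default output is also valid, since $\|XY^\top\|\le n$.

If $C_0$ is large enough, then $b>\max(4\Phi,2qr)$. By Lemmas 7 and 8, no run satisfying (7) fails. Let $\Delta_*$ be the least number $\varepsilon2^i$, $i\ge0$, that is at least $1152qh^{7/2}\tau_k$. If $\Delta_*<n$, its run does not fail. Otherwise the returned value is at most $n\le\Delta_*$. In both cases
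$$\Delta\le\Delta_*\le\max(\varepsilon,\,2304\,qh^{7/2}\tau_k)\le C\Lambda^{9/2}\tau_k+\varepsilon.$$
Space and time were bounded in Section 2.2.3. ∎

**Proof of Theorem 3.** Put $B=B_XB_Y^\top$. The triangle inequality and Weyl's inequality give
$$\|XY^\top-[B]_j\|\le\Delta+\sigma_{j+1}(B)\le2\Delta+\sigma_{j+1}(XY^\top).\qquad∎$$

**Proof of Theorem 4.** Let $S$ be a uniform $m\times m$ sign matrix and let $i$ be uniform in $[m]$. The set $H$ of hidden entries contains all of column $i$, and contains each other entry independently with probability $p$. Write $S_H$ for $S$ with the entries outside $H$ set to zero. The stream consists of the pairs $(Se_j/\sqrt m,\,e_j)$ for $j\in[m]$, followed by the pairs $(-(S-S_H)e_j/\sqrt m,\,e_j)$. Then $XY^\top=S_H/\sqrt m$.

(1) For a matrix with independent, identically distributed, centered entries, the expected norm is at most a constant times the expected largest Euclidean norm of a row or column [Seg00]. So $\mathbb E\|S\|=O(\sqrt m)$. Likewise, $S_H$ with column $i$ removed has expected norm $O(\sqrt{pm+\ln m})=O(\sqrt{pm})$. By Markov's inequality, with probability at least $0.99$ we have $\sigma_2(XY^\top)\le C\sqrt p$ and $\tau_k\le\|X\|\|Y\|\le C$.

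(2) By averaging, we may fix the coins of the algorithm. Let $\omega$ be its state after the first $m$ pairs. This is a function of $S$; suppose it has at most $\beta$ bits. If $\|XY^\top-B\|\le1/4$, the signs in column $i$ of $B$ disagree with $S$ in at most $m/16$ rows. For a uniform entry $e$ of column $i$, the algorithm therefore predicts $S_e$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$.

Let $\mathcal K$ consist of the entries outside $H$, together with each entry of column $i$ other than $e$ independently with probability $1-p$. Then $e$ is uniform among all $m^2$ entries, and $\mathcal K$ contains each other entry independently with probability $1-p$. The prediction is a function of $(\omega,S_{\mathcal K},\mathcal K,e)$. By Fano's inequality, the mutual information satisfies
$$\mathrm I(S_e;\,\omega,S_{\mathcal K}\mid\mathcal K,e)\ge c.\tag{11}$$

Let $a_j$ be the value of this information conditioned on $|\mathcal K|=j$. It is nondecreasing in $j$, because revealing more entries cannot lower it. Now reveal the entries of $S$ in a uniformly random order. They are independent, so the chain rule gives
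$$\sum_{j=0}^{m^2-1}a_j=\mathrm I(S;\omega)\le\beta.$$
Hence $a_j\le\beta/(m^2-j)$. The variable $m^2-|\mathcal K|$ is distributed as $1+\mathrm{Bin}(m^2-1,p)$, and its reciprocal has mean at most $1/(pm^2)$. So the left side of (11) is at most $\beta/(pm^2)$. ∎

**Proof of Proposition 1.** Fix the signs $D$.

(a) The nuclear norm of $XDY^\top$ is at most $\|X\|_F\|Y\|_F$.

(b) Write $XDY^\top=(XW)D(YW^{-1})^\top$ and use $\sigma_{2k+1}(M_1M_2)\le\sigma_{k+1}(M_1)\sigma_{k+1}(M_2)$.

(c) The matrix $XDY^\top$ is a difference of two products over subsamples. Use $\sigma_{2k+1}(M_1-M_2)\le\sigma_{k+1}(M_1)+\sigma_{k+1}(M_2)$.

(d) By Jensen's inequality, the sum of the centered terms $X_tY_t^\top-C_t$ over any fixed subset has root mean square norm at most $\nu$. Their signed sum thus has root mean square norm at most $2\nu$. Weyl's and Minkowski's inequalities finish the proof. ∎

## 4 Previous Work on Approximate Matrix Multiply

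**Sampling and Random Projection** [DKM06, Sar06, CNW16]. These methods compress the sample index, and their bounds involve Frobenius norms or stable ranks of the factors. The same is true of the one-pass method of [WBSD16] for low rank approximation of a product. Its authors single out products much smaller than their factors as a difficult case.

**Shrinkage.** Frequent directions [Lib13, GLPW16] and co-occurring directions [MMG17] are deterministic and mergeable, and have no logarithmic overhead. Sharper bounds and sparse variants appear in [LCXY21, WZ20]. Our error bound contains theirs up to logarithms, but gives up these three properties.

**Linear Sketches of the Product** [CW09, HMT11, TYUC17]. These accept signed updates and do not depend on the order of the stream. They pay the Frobenius tail (2).

**Oja's Algorithm.** Stochastic analyses such as [AL17, GKTY26] concern random updates with a common mean. The closest work to ours is [PX24], which treats worst-case streams with $X=Y$, $k=1$ and a polylogarithmic spectral ratio. For that case it needs far fewer logarithms than we do. It also uses dyadic chaining of Rademacher–Menshov type, which underlies Lemma 3. Buzaglo, Garber, Hazan and Shamir [BGHS26] bound the regret of Oja's algorithm for positive semidefinite gains by passing to complex step sizes. Related complex interpolation appears in [SBT17]. Lemma 2 is in the same spirit, but uses a polynomial of logarithmic degree and bounds the square function of an indefinite stream.

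**Other Ingredients.** Enlarging a subspace whenever the residual becomes large is the approach of Karnin and Liberty [KL15]. Retiring a random sketch once it has influenced the computation is sketch switching [BJWY20]. The layers of a probe are discrete iterated integrals, as in rough path theory [Lyo98]. Lemma 4 is an approximate form of the fact that a space of low rank matrices has a large common zero block [Fla62].

## 5 Examples

We compare guarantees on two families of streams. We report no numerical experiments. Throughout, $m_x=m_y=m$, and all sketches have polylogarithmic length.

**A Shared Signal in Unrelated Noise.** Let $n=m^2$. Draw all $X_t$ and $Y_t$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Then overwrite any fixed set of at most $n/2$ positions with the same pair of unit vectors $(u,v)$. Every signed sum of the means has rank at most one, and the matrix Bernstein inequality [Tro12] gives $\nu=\tilde O(\sqrt m)$. Proposition 1(d) and standard random matrix estimates give the following orders, up to logarithms.

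| Guarantee | Error bound |
|---|---|
| Co-occurring directions (1) | $m^2$ |
| Linear sketch of the product (2) | $m$ |
| Spectral tails of the factors, $\sigma_{\ell+1}(X)\sigma_{\ell+1}(Y)$ | $m$ |
| Probed directions (3) | $\sqrt m$ |

The last row matches the spectral norm of the noise in the exact product. The third row shows that the gain is not explained by replacing Frobenius tails of the factors with spectral tails.

**Co-clustering from Entries in Any Order.** Let $u,v\in\{\pm1\}^m$. Let $M$ have independent entries in $\{\pm1\}$ with means $\beta u_iv_j$. The entries arrive as pairs $(M_{ij}e_i,e_j)$, in any fixed order, which may depend on $u$ and $v$. Every signed sum of the means has Frobenius norm $\beta m$, and $\nu=O(\sqrt m)$. By Proposition 1(d), with probability at least $0.9$ the error is
$$\tilde O\big(\beta m/\sqrt k+\sqrt m\big).$$
The signal $\beta uv^\top$ has norm $\beta m$. With polylogarithmic $k$, the top singular vectors of the sketch therefore recover $99\%$ of both partitions, up to sign, once $\beta\ge\mathrm{polylog}(m)/\sqrt m$. This is within logarithms of the point at which the signal rises above the noise in $M$ itself. The bound (2) becomes useful only for $\ell$ of order $\beta^{-2}$, which at that point means nearly quadratic space.

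## 6 Conclusion

Probed directions approximates a matrix product in one pass with $\tilde O(k)$ stored vectors. Its error is within logarithms of the $(k+1)$-th singular value of the block-signed product. Dropping the signs from this guarantee requires nearly quadratic memory.

Two questions remain. The first is the true logarithmic overhead, and whether a version with a small overhead is competitive in practice. The second concerns time scales. Our lower bound uses one cancellation, between the two halves of the stream. We do not know whether $\tau_k$ can be replaced by the largest value of $\sigma_{k+1}(X_IY_I^\top)$ over intervals $I$, where $X_I,Y_I$ are the columns indexed by $I$.
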